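# Learning Geometric Concepts via One Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, O'Donnell and Servedio proved that sets in $\mathbb{R}^n$ of Gaussian surface area at most $s$ are PAC learnable in time $n^{O(s^2/\epsilon^2)}$ and agnostically learnable in time $n^{O(s^2/\epsilon^4)}$, and that $2^{\Omega(s^2)}$ examples are necessary. We give a simpler, self-contained proof of these results.

- The central estimate says that a Borel set $A$ has Hermite weight at most $4\Gamma(A)/\sqrt d$ in degrees $d$ and higher. We obtain it from one integration by parts and Cauchy–Schwarz. The Ornstein–Uhlenbeck semigroup, noise sensitivity and the Ledoux–Pisier inequality are not needed.
- One linear program gives both learning algorithms.
- The lower bound comes from deleting random facets of a single polyhedron.

A separate appendix improves the agnostic running time to $n^{O(s^2/\epsilon^2)}$. This removes a factor $\log(1/\epsilon)$ from the exponent obtained by Pesenti, Slot and Wiedmer.

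## 1 Introduction

**1.1 Motivation: Why does a small boundary force low degree?** The theorem of Klivans, O'Donnell and Servedio [KOS08] is a basic tool for learning under the Gaussian distribution. It rests on the fact that a set with a small boundary is close to a polynomial of low degree. This fact does not mention noise, yet the proofs we know all pass through it. They show that random noise rarely carries a point across the boundary, and then that functions which withstand noise have low degree. In this paper we compare the boundary with the Hermite coefficients directly.

**1.2 The complexity measure.** Let $\mathcal N^n$ be the standard Gaussian distribution on $\mathbb{R}^n$, and write $\mathrm{vol}(A)$ for the probability it gives to $A$.

**Definition 1.** *Let $A\subseteq\mathbb{R}^n$ be Borel, and put $A_\eta=\{x:\mathrm{dist}(x,A)\le\eta\}$. The* Gaussian surface area *of $A$ is*
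$$\Gamma(A)=\liminf_{\eta\to0^+}\frac{\mathrm{vol}(A_\eta\setminus A)}{\eta}.$$

We work with this definition throughout and assume no regularity of the boundary. We also regard $A$ as a function, equal to $1$ on the set and $-1$ off it.

**1.3 The main results.** The main theorem of [KOS08], their Theorem 25, is the following. Running times suppress a factor $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, where $\delta$ is the failure probability and $n\ge2$.

**Theorem 2.** *Suppose every member of $\mathcal C$ is a Borel subset of $\mathbb{R}^n$ with surface area at most $s$, where $s>0$. Under $\mathcal N^n$, one can PAC learn $\mathcal C$ to accuracy $\epsilon$ in time $n^{O(s^2/\epsilon^2)}$, and agnostically learn it in time $n^{O(s^2/\epsilon^4)}$. If $\mathcal C$ is closed under invertible affine maps, these bounds hold under every nonsingular Gaussian distribution, even an unknown one.*

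The substance of Theorem 2 is a bound on Hermite coefficients. It is [KOS08, Theorem 15], whose proof gives the constant $5$ in place of $4$.

**Theorem 3.** *For every Borel set $A\subseteq\mathbb{R}^n$ and every real $d>0$,*
$$\sum_{|S|\ge d}\hat A(S)^2\le\frac{4\,\Gamma(A)}{\sqrt d}.$$

We also prove the companion lower bound. Setting $s=\sqrt\ell$ recovers [KOS08, Theorem 26].

**Theorem 4.** *There are absolute constants $\epsilon_0,c,n_0>0$ with the following property. For $n\ge n_0$ and $1\le s\le n^{1/4}$, consider the intersections of at most $\lceil se^{s^2/2}\rceil$ halfspaces in $\mathbb{R}^n$ that have surface area at most $s$. Learning this class under $\mathcal N^n$ to accuracy $\epsilon_0$, with success probability $1/2$, takes at least $ce^{s^2/2}-1$ examples and membership queries in total, even without noise.*

**1.4 Our techniques.** Let $W$ be the weight to be bounded in Theorem 3. The high-degree part of $A$ is the Gaussian divergence of an explicit vector field $V$. Up to a constant factor, $W$ is therefore the flux of $V$ through the boundary of $A$. If $|V|$ were $O(1/\sqrt d)$ everywhere, we would be done.

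What we know instead is that $\mathbf E|V|^2\le W/d$. So we switch $V$ off where it is large. The error this causes is at most $W/2$, and it can be moved to the other side of the inequality. That is the whole argument.

**1.5 Comparison with previous work.** The simplest earlier proof of Theorem 3 that we know has three stages.

1. Noise sensitivity is bounded by surface area, using Pisier's rotation of a pair of Gaussian vectors [Pis86, Led94]. See [KKO18] for a related subadditivity argument.
2. The noise operator is shown to be diagonal in the Hermite basis.
3. The noise sensitivity bound is converted into a tail bound [KOS04].

The recent refinements [PSW26, LMZ26, TV26] keep the first two stages, and quote the first as a black box. Each stage is short when written out. Our saving is that none of them is needed: they are replaced together by the computation in Lemma 6, which uses only the rules for differentiating Hermite polynomials. The table lists the changes to the whole proof.

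| Step | In [KOS08] | Here |
|---|---|---|
| Hermite concentration | The three stages above | One integration by parts |
| Learning | Separate $L_1$ and $L_2$ regression algorithms | One linear program |
| Hard instances | A packing of doubly exponentially many independent random bodies | Subsets of the facets of one body |
| Their surface area | Nazarov's bound for intersections of halfspaces | A union bound |

Several ingredients are borrowed. Testing a perimeter against a bounded vector field is classical. So is solving a Poisson equation and bounding the Hessian of the solution in $L^2$, as in the method of Bochner and Hörmander. Theorem 3 is a relative of Buser's inequality [Bus82] and of the interpolation inequalities in [CO15]. We are not aware of an earlier proof of it by cutting off the vector field. The passage from Lipschitz functions to sets is standard [BH97].

The analysis of the linear program is that of Kalai, Klivans, Mansour and Servedio [KKMS05], applied to the hinge loss of support vector machines. Like [KOS08], our lower bound uses Nazarov's random halfspaces [Naz03]. The points that violate exactly one of them were exploited in [CDN+24]. Switching disjoint regions on and off independently is Assouad's method, used for convex bodies in [GR09], and counting a learner's possible outputs follows [BI88].

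**1.6 Organization.** Section 2 lists the textbook facts we use. Sections 3, 4 and 5 prove Theorems 3, 2 and 4 respectively. Appendix A sharpens the dependence on $\epsilon$, and nothing else depends on it.

## 2 Preliminaries

**2.1 Hermite analysis.** Expectations are over $\mathcal N^n$ unless stated otherwise. Its density is $\varphi_n$, and $\varphi=\varphi_1$. For a vector or matrix, $|\cdot|$ is the Euclidean norm of its entries. We write $\|F\|=(\mathbf E|F|^2)^{1/2}$ and $t_+=\max(t,0)$.

The normalized Hermite polynomials $H_S$, for $S\in\mathbb N^n$, form an orthonormal basis of $L^2(\mathcal N^n)$; see [O'D14, Chapter 11]. The degree of $H_S$ is $|S|=\sum_iS_i$. Put $\hat f(S)=\mathbf E[fH_S]$ and $f^{<d}=\sum_{|S|<d}\hat f(S)H_S$. With $Lu=x\cdot\nabla u-\Delta u$, the differentiation rules are
$$\partial_iH_S=\sqrt{S_i}\,H_{S-e_i},\qquad LH_S=|S|\,H_S.$$

**Fact 5.** *Let $u$ be a polynomial. Let $g$ be bounded and locally Lipschitz, with $|\nabla g|$ of at most polynomial growth. Then*
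$$\|\nabla u\|^2=\sum_S|S|\,\hat u(S)^2,\qquad\|\nabla^2u\|^2=\sum_S|S|(|S|-1)\,\hat u(S)^2,\tag{1}$$
$$\mathbf E[g\,Lu]=\mathbf E[\nabla g\cdot\nabla u].\tag{2}$$

Equation (1) follows from the first rule and orthonormality. Equation (2) is integration by parts, because $\varphi_nLu=-\mathrm{div}(\varphi_n\nabla u)$. Gradients of locally Lipschitz functions are understood almost everywhere.

**2.2 Learning models.** A learner receives independent examples $(x,y)\in\mathbb{R}^n\times\{-1,1\}$. Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathsf{opt}=\inf_{A\in\mathcal C}\mathrm{err}(A)$. An *agnostic* learner must find $h$ with $\mathrm{err}(h)\le\mathsf{opt}+\epsilon$, with probability at least $1-\delta$. A *PAC* learner must do so only when $y=A(x)$ for some $A\in\mathcal C$. As in [KOS08], we ignore questions of numerical precision.

We use two standard sampling bounds.

- **Hoeffding [Hoe63].** If $Z$ is a sum of independent variables $Z_i\in[0,v_i]$, then $\Pr[Z\le\mathbf EZ-t]\le\exp(-2t^2/\sum_iv_i^2)$ for $t>0$. The same bound holds for the upper tail.
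- **Vapnik–Chervonenkis [VC71].** Let $h$ range over the signs of functions in an $M$-dimensional vector space. On $m\ge2$ examples, the largest gap between $\mathrm{err}(h)$ and the sample error of $h$ has expectation $O(\sqrt{M\log m/m})$.

## 3 Hermite Concentration by Integration by Parts

We first treat Lipschitz functions, for which $\mathbf E|\nabla f|$ plays the role of surface area.

**Lemma 6.** *If $f:\mathbb{R}^n\to[-1,1]$ is Lipschitz and $d>0$, then $\sum_{|S|\ge d}\hat f(S)^2\le2\,\mathbf E|\nabla f|/\sqrt d$.*

*Proof.* It suffices to bound each finite sum $W=\sum_{d\le|S|\le D}\hat f(S)^2$. Define
$$u=\sum_{d\le|S|\le D}\frac{\hat f(S)}{|S|}H_S,\qquad V=\nabla u.$$
Then $\mathbf E[f\,Lu]=\|Lu\|^2=W$. By (1), we have $\|V\|^2\le W/d$ and $\|\nabla V\|^2\le W$.

Let $\lambda=\sqrt d/4$ and $w=(1-\lambda|V|)_+$. This cutoff satisfies
$$w|V|\le\frac1{4\lambda},\qquad|\nabla w|\le\lambda|\nabla V|,\qquad0\le1-w\le\lambda|V|.$$
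Split $f$ as $fw+f(1-w)$, apply (2) to $g=fw$, and use Cauchy–Schwarz:
$$\begin{aligned}
W&=\mathbf E[w\,\nabla f\cdot V]+\mathbf E[f\,\nabla w\cdot V]+\mathbf E[f(1-w)\,Lu]\\
&\le\frac{\mathbf E|\nabla f|}{4\lambda}+\lambda\|\nabla V\|\,\|V\|+\lambda\|V\|\,\|Lu\|\\
&\le\frac{\mathbf E|\nabla f|}{\sqrt d}+\frac W4+\frac W4.
\end{aligned}$$
Rearranging proves the lemma. $\square$

*Proof of Theorem 3.* We may assume that $A\ne\emptyset$ and $\Gamma(A)<\infty$. The function
$$f_\eta(x)=\max\{-1,\;1-2\,\mathrm{dist}(x,A)/\eta\}$$
is $(2/\eta)$-Lipschitz. Outside $A_\eta\setminus A$ it equals $A(x)$. This is an extreme value of $f_\eta$, so the gradient vanishes at any such point where it exists. Hence
$$\mathbf E|\nabla f_\eta|\le\frac{2\,\mathrm{vol}(A_\eta\setminus A)}\eta,\qquad\|f_\eta-A\|^2\le4\,\mathrm{vol}(A_\eta\setminus A).$$
Let $\eta\to0$ along a sequence attaining the lower limit in Definition 1. Then $f_\eta\to A$ in $L^2$, so the Hermite tails converge. Lemma 6 now gives the theorem. $\square$

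## 4 From Hermite Concentration to Learning

**4.1 One linear program.** For a polynomial $q$, let $\mathrm{loss}(q)=\frac12\mathbf E_{(x,y)}[(1-yq(x))_+]$.

**Lemma 7** (after [KKMS05])**.** *Fix any distribution of examples and $0<\epsilon\le1$. Let $\beta$ be the infimum of $\mathrm{loss}(q)$ over polynomials of degree at most $d$. In time $n^{O(d)}$ one can find, with probability at least $1-\delta$, a hypothesis of error at most $\beta+\epsilon$.*

*Proof.* Draw $m$ examples. By linear programming, find a polynomial $p$ of degree at most $d$ with the least loss on the sample. Let $h=\mathrm{sgn}(p-\theta)$, where $\theta\in[-1,1]$ minimizes the sample error.

A uniformly random $\theta\in[-1,1]$ misclassifies $(x,y)$ with probability at most $\frac12(1-yp(x))_+$. So the sample error of $h$ is at most the sample loss of $p$, and hence at most that of any fixed $q$ of degree at most $d$. Its expectation is therefore at most $\beta$. These polynomials form a space of dimension at most $(n+1)^d$. By the Vapnik–Chervonenkis bound, $m=\mathrm{poly}((n+1)^d/\epsilon)$ examples give $\mathbf E[\mathrm{err}(h)]\le\beta+\epsilon/4$.

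Since $\beta\le\mathrm{loss}(0)=1/2$, Markov's inequality gives $\mathrm{err}(h)\le\beta+\epsilon/2$ with probability at least $\epsilon/4$. Repeat the procedure $O(\log(2/\delta)/\epsilon)$ times. Estimate each error to within $\epsilon/4$ on fresh examples, using Hoeffding's bound, and return the best hypothesis. $\square$

**4.2 Proof of Theorem 2.** For $A\in\mathcal C$ let $p=A^{<d}$. Theorem 3 says that $\|A-p\|^2\le4s/\sqrt d$.

**PAC learning.** Take $d=16s^2/\epsilon^2$ and let $A$ be the target. Since $(1-2yp)_+\le(y-p)^2$ and $y=A(x)$,
$$\beta\le\mathrm{loss}(2p)\le\tfrac12\|A-p\|^2\le\epsilon/2.$$

**Agnostic learning.** Take $d=16s^2/\epsilon^4$. Since $(1-yp)_+\le(1-yA)+|A-p|$, every $A\in\mathcal C$ gives
$$\beta\le\mathrm{loss}(p)\le\mathrm{err}(A)+\tfrac12\|A-p\|\le\mathrm{err}(A)+\epsilon/2.$$

In both cases $\beta\le\mathsf{opt}+\epsilon/2$, and we apply Lemma 7 with accuracy $\epsilon/2$.

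**Other Gaussians.** A nonsingular Gaussian is the image of $\mathcal N^n$ under an invertible affine map $\tau$. By hypothesis $B=\tau^{-1}(A)$ lies in $\mathcal C$. The polynomial $p=B^{<d}\circ\tau^{-1}$ has degree less than $d$. Under the new distribution it approximates $A$ with mean squared error at most $4s/\sqrt d$. The bounds on $\beta$ are thus unchanged, and the algorithm never refers to $\tau$. $\square$

**4.3 Singular Gaussians and applications.** For a singular Gaussian, take $\tau:\mathbb{R}^r\to\mathbb{R}^n$ injective and compose with an affine left inverse of $\tau$. The same proof works whenever the sections $\tau^{-1}(A)\subseteq\mathbb{R}^r$ have surface area at most $s$.

The applications in [KOS08] follow as they do there, by substituting known values of $s$. One may take $s=4n^{1/4}$ for convex sets [Bal93], and Nazarov's value $s=\sqrt{2\ln k}+2$ for intersections of $k$ halfspaces [KOS08, Theorem 20]. We do not reprove these two estimates, and none of our theorems uses them.

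## 5 A Lower Bound by Deleting Facets

Let $n$ be sufficiently large, let $1\le s\le n^{1/4}$, and put $N=\lceil se^{s^2/2}\rceil$. All implied constants are absolute.

**Lemma 8.** *There are unit vectors $z_1,\dots,z_N$ such that the points violating exactly one of the constraints $z_i\cdot x\le s$ have volume at least an absolute constant $\kappa>0$.*

*Proof.* Let $z$ be a uniformly random unit vector, and let $\xi$ be $\sqrt n$ times its first coordinate. The density of $\xi$ at $|v|\le\sqrt n$ is $\Theta(1)\cdot(1-v^2/n)^{(n-3)/2}$. This is $O(e^{-v^2/2})$ everywhere, because $1-a\le e^{-a}$. It is $\Omega(e^{-v^2/2})$ for $|v|\le3n^{1/4}$, because $1-a\ge e^{-a-a^2}$ on $[0,1/2]$. Integrating over $[t,\infty)$ for the upper bound and over $[t,t+1/t]$ for the lower bound gives
$$\Pr[\xi>t]=\Theta(e^{-t^2/2}/t)\qquad\text{for }1/2\le t\le2n^{1/4}.$$

By Chebyshev's inequality, the shell $\big||x|^2-n\big|\le2\sqrt n$ has volume at least $1/2$. Fix $x$ in this shell and put $t=s\sqrt n/|x|$. Then $t^2=s^2(1+O(n^{-1/2}))=s^2+O(1)$, so
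$$\alpha:=\Pr[z\cdot x>s]=\Pr[\xi>t]=\Theta(1/N).$$
Also $\alpha\le1/2$ by symmetry. If the $z_i$ are independent copies of $z$, then $x$ violates exactly one constraint with probability $N\alpha(1-\alpha)^{N-1}=\Omega(1)$. Averaging over $x$ shows that the expected volume of such points is $\Omega(1)$. Some choice of the $z_i$ does at least as well. $\square$

*Proof of Theorem 4.* Fix the vectors from Lemma 8. For $I\subseteq\{1,\dots,N\}$ let
$$K_I=\{x:z_i\cdot x\le s\text{ for all }i\in I\}.$$
The $N$ slabs $s<z_i\cdot x\le s+\eta$ cover $(K_I)_\eta\setminus K_I$. Hence $\Gamma(K_I)\le N\varphi(s)\le s$, and every $K_I$ is in the class.

Let $U_i$ be the set of points that violate constraint $i$ and no other. These sets are disjoint. Their volumes satisfy $v_i\le e^{-s^2/2}$ and $v:=\sum_iv_i\ge\kappa$.

Choose $I$ uniformly at random, and fix a hypothesis $h$. Let $Z_i$ be the volume of the part of $U_i$ where $h\ne K_I$. On $U_i$ the target is $-1$ if $i\in I$ and $1$ otherwise. So the $Z_i$ are independent, lie in $[0,v_i]$, and have means $v_i/2$. With $\epsilon_0=\kappa/4$, Hoeffding's bound gives
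$$\Pr_I[\mathrm{err}(h)\le\epsilon_0]\le\Pr_I\Big[\sum_iZ_i\le\frac v4\Big]\le\exp\Big(-\frac{v^2}{8\sum_iv_i^2}\Big)\le\exp\Big(-\frac\kappa8e^{s^2/2}\Big).$$

Now suppose a learner sees at most $m$ labels. Fix its coins and the unlabeled example points, which are independent of $I$. Its output is then determined by the labels, so it has at most $2^m$ possible outputs. By a union bound, it succeeds with probability at most $2^m\exp(-\kappa e^{s^2/2}/8)$. For this to reach $1/2$ we need $m\ge\kappa e^{s^2/2}/8-1$. $\square$

## A Sharpening the Agnostic Exponent

The agnostic argument in Section 4.2 needs only $\mathbf E|A-p|\le\epsilon$. Pesenti, Slot and Wiedmer [PSW26] achieve this with degree $O(s^2\log(1/\epsilon)/\epsilon^2)$. We show that Theorem 3 implies the same bound without the logarithm. The resulting degree $O(s^2/\epsilon^2)$ has the best possible dependence on $\epsilon$, already for halfspaces [DKPZ21].

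**Theorem 9.** *For every Borel set $A$ and $d>0$, there is a polynomial $q$ of degree at most $2d$ with $\mathbf E|A-q|=O(\Gamma(A)/\sqrt d)$. Consequently, the agnostic running time in Theorem 2 can be taken to be $n^{O(s^2/\epsilon^2)}$.*

We write $A$ as an integral of products of two small functions, and approximate each factor in $L^2$. Products of $L^2$ approximators also appear in [LMZ26, DK26]. Unlike the rest of the paper, this argument uses the Ornstein–Uhlenbeck semigroup. For $t>0$ let
$$u_t(x)=\mathop{\mathbf E}_{y\sim\mathcal N^n}\Big[A\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\Big]=\sum_Se^{-t|S|}\hat A(S)H_S(x).$$
The second equality is Mehler's formula [O'D14, Chapter 11]. Thus $|u_t|\le1$ and $\partial_tu_t=-Lu_t$. Differentiating the Gaussian kernel shows that each spatial derivative of $u_t$ is bounded, and that $|\nabla u_t|\le(e^{2t}-1)^{-1/2}\le t^{-1/2}$.

*Proof.* Assume $\Gamma=\Gamma(A)<\infty$. Put $a_t=1-u_t^2$ and $b_t=Lu_t$. We claim that
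$$\|a_t\|^2,\quad t^2\|La_t\|^2,\quad t^2\|b_t\|^2,\quad t^4\|Lb_t\|^2\quad\text{are all }O(\Gamma\sqrt t).\tag{3}$$
Indeed, Theorem 3 gives
$$\sum_S\min(1,t|S|)\,\hat A(S)^2=t\int_0^{1/t}\sum_{|S|\ge k}\hat A(S)^2\,dk\le8\Gamma\sqrt t.$$
For $z\ge0$, the functions $1-e^{-2z}$ and $z^je^{-2z}$ with $j=1,2,4$ are $O(\min(1,z))$. By Parseval's identity, the quantities $\mathbf Ea_t$, $t\|\nabla u_t\|^2$, $t^2\|b_t\|^2$ and $t^4\|Lb_t\|^2$ are therefore $O(\Gamma\sqrt t)$. The rest of (3) follows from $a_t^2\le a_t$ and
$$|La_t|=\big|2|\nabla u_t|^2-2u_tb_t\big|\le2t^{-1/2}|\nabla u_t|+2|b_t|.$$

The function $(3u_t-u_t^3)/2$ has $t$-derivative $-\frac32a_tb_t$. In $L^1$ it tends to $A$ as $t\to0$, and to a constant $c_A$ as $t\to\infty$. Hence
$$A=c_A+\frac32\int_0^\infty a_tb_t\,dt.$$
Define
$$q=c_A+\frac32\int_{1/d}^\infty a_t^{<d}\,b_t^{<d}\,dt.$$
Both integrals converge in $L^1$. Near zero this follows from (3). Near infinity it holds because $\|a_t\|\le1$ and $\|b_t\|$ decays exponentially. Thus $q$ is a polynomial of degree at most $2d$.

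For $g\in\{a_t,b_t\}$, integration by parts gives $\widehat{Lg}(S)=|S|\hat g(S)$, so $\|g-g^{<d}\|\le\|Lg\|/d$. By Cauchy–Schwarz and (3), we have $\mathbf E|a_tb_t|=O(\Gamma t^{-1/2})$ and
$$\mathbf E\big|a_tb_t-a_t^{<d}b_t^{<d}\big|\le\frac{\|La_t\|\,\|b_t\|+\|a_t\|\,\|Lb_t\|}d=O\Big(\frac{\Gamma t^{-3/2}}d\Big).$$
Integrating the first bound over $(0,1/d)$ and the second over $(1/d,\infty)$ gives $\mathbf E|A-q|=O(\Gamma/\sqrt d)$.

For the running time, take $d$ to be a large constant multiple of $s^2/\epsilon^2$. Use $q$ in place of $p$ in Section 4.2, and apply Lemma 7 with degree $2d$. $\square$
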